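# A Short Proof of A Priori Error Estimates and Superconvergence of Splitting Positive Definite Mixed Methods for Pseudo-Hyperbolic Integro-Differential Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of C. Xu's error estimates for a pseudo-hyperbolic integro-differential control problem with an integral constraint, semidiscretized by lowest order Raviart–Thomas elements on regular rectangular meshes. Under explicit Sobolev regularity assumptions, all variables converge with order one and the recovered control converges with order two. No intermediate problems are introduced. The superconvergence proof needs neither a stability estimate for the state equation nor Gronwall's lemma, because the optimality condition itself bounds the divergence of the co-state error. One energy estimate then gives the bounds that are uniform in time.

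**Keywords:** *pseudo-hyperbolic integro-differential equations, optimal control, a priori error estimates, superconvergence, mixed finite element methods.*

## 1. INTRODUCTION

Mixed finite elements are natural for control problems whose cost involves a flux. The splitting positive definite mixed method, in which the flux is computed before the scalar variable, is due to Yang [13]. It was applied to elliptic control problems in [7] and to parabolic ones in [4, 11]. Xu [12] applied it to the problem

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p-\boldsymbol p_d\|^2+\|y-y_d\|^2+\|u\|^2\big)\,dt, \tag{1.1}$$

$$y_{tt}-\operatorname{div}\boldsymbol p-\operatorname{div}\boldsymbol p_t+\int_0^t\operatorname{div}\boldsymbol p(\sigma)\,d\sigma=f+u,\qquad \boldsymbol p=\nabla y\quad\text{in }\Omega\times J, \tag{1.2}$$

$$\boldsymbol p\cdot\boldsymbol n=0\ \text{ on }\partial\Omega\times J,\qquad y(0)=y_0,\quad y_t(0)=y_1. \tag{1.3}$$

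Here $\Omega\subset\mathbf R^2$ is a polygon, $J=[0,T]$, the data $f,y_d,\boldsymbol p_d$ are square integrable, $y_0,y_1\in H^1(\Omega)$, and

$$K=\Big\{u\in L^2(J;L^2(\Omega)):\ \int_0^T\!\!\int_\Omega u\,dx\,dt\ge0\Big\}.$$

For sufficiently regular solutions on rectangular meshes, Xu obtained first order estimates [12, Theorem 3.1] and second order convergence of a recovered control [12, Theorem 4.1]. That proof, the only earlier one known to us, inserts two intermediate discrete solutions, driven by the exact control and by its projection. It compares them with each other and with the exact and discrete solutions through repeated energy estimates.

We prove both theorems by comparing the discrete solution directly with the interpolant of the exact one. A duality identity reduces the control estimate to a bound for the co-state flux error. The optimality condition gives the divergence of this error algebraically. The error itself is then bounded by integrating its equation twice in time. Superconvergence thus follows without any estimate for the solution operator of (1.2). Our regularity assumptions only make explicit the norms used in [12].

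Several ingredients are known. Testing the state and co-state equations against each other is standard and appears in [12, Lemmas 3.3 and 4.3]. Gaspoz, Kreuzer, Veeser, and Wollner [5] use it to analyze a coupled optimality system as a whole, assuming inf-sup stability of the state equation. Bounding the co-state by quantities that the cost controls is an idea from turnpike theory [6, 9]. The second order interpolation property of rectangular elements is classical [2, 3], and the recovery operator comes from Li, Liu, and Yan [8]. We prove these last two ingredients in the form needed. Our contribution is the direct argument of Lemma 3.1, which replaces the intermediate problems and their stability analysis.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_J$ for those of $L^2(J;L^2(\Omega))$. The norm of $L^\infty(J;L^2(\Omega))$ is $\|\cdot\|_\infty$, and $|\cdot|_{m,S}$ is the seminorm of $H^m(S)$. We abbreviate $L^2(J;H^m(\Omega))$ to $L^2(H^m)$, and similarly for other spaces, scalar or vector valued. Constants $C$ do not depend on the mesh size $h$.

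Section 2 states the scheme. Section 3 contains the basic estimate and the first order bounds. Section 4 treats superconvergence and uses only Lemma 3.1 from Section 3 to prove its theorem.

## 2. MIXED METHODS FOR OPTIMAL CONTROL PROBLEMS

Let $W=L^2(\Omega)$ and $\boldsymbol V=\{\boldsymbol v\in H(\operatorname{div};\Omega):\boldsymbol v\cdot\boldsymbol n|_{\partial\Omega}=0\}$. Define

$$Iw(t)=\int_0^tw\,d\sigma,\qquad I^*w(t)=\int_t^Tw\,d\sigma,\qquad M=\partial_t+1-I,\qquad M^*=-\partial_t+1-I^*.$$

The operators $I$ and $I^*$ are mutually adjoint and have norm at most $T$ with respect to $\|\cdot\|_J$. Consequently,

$$\langle Mw,\psi\rangle=\langle w,M^*\psi\rangle\qquad\text{if } w(0)=0,\ \psi(T)=0. \tag{2.1}$$

In this notation, the optimality system [12, (2.12)–(2.24)] asks for $\boldsymbol p,\boldsymbol q\in H^2(J;\boldsymbol V)$, $y,z\in H^2(J;W)$, and $u\in K$ such that

$$(\boldsymbol p_{tt},\boldsymbol v)+(M\operatorname{div}\boldsymbol p+f+u,\operatorname{div}\boldsymbol v)=0, \tag{2.2}$$

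$$(y_{tt},w)=(M\operatorname{div}\boldsymbol p+f+u,w), \tag{2.3}$$

$$(z_{tt},w)=(y-y_d,w), \tag{2.4}$$

$$(\boldsymbol q_{tt},\boldsymbol v)=(M^*(z-\operatorname{div}\boldsymbol q),\operatorname{div}\boldsymbol v)+(\boldsymbol p-\boldsymbol p_d,\boldsymbol v), \tag{2.5}$$

$$\langle u+z-\operatorname{div}\boldsymbol q,\ \tilde u-u\rangle\ge0 \tag{2.6}$$

for all $\boldsymbol v\in\boldsymbol V$, $w\in W$, and $\tilde u\in K$. At $t=0$ we require $(\boldsymbol p,\boldsymbol p_t,y,y_t)=(\nabla y_0,\nabla y_1,y_0,y_1)$. At $t=T$ the functions $\boldsymbol q,\boldsymbol q_t,z,z_t$ vanish. Throughout the paper we assume

$$\boldsymbol p,\boldsymbol q\in H^2(J;(H^1(\Omega))^2). \tag{2.7}$$

Let $\mathcal T_h$ be a conforming, shape regular mesh of axis-parallel rectangles $\tau$, with diameters $h_\tau\le h$. The lowest order Raviart–Thomas spaces [10] are the piecewise constants $W_h$ and

$$\boldsymbol V_h=\{\boldsymbol v\in\boldsymbol V:\ \boldsymbol v|_\tau=(\alpha_1+\beta_1x_1,\ \alpha_2+\beta_2x_2)\ \text{ with constants }\alpha_i,\beta_i\text{ on each }\tau\}.$$

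Thus $\operatorname{div}\boldsymbol V_h\subset W_h$. Put $K_h=K\cap L^2(J;W_h)$.

Let $P_h$ be the $L^2$-projection onto $W_h$. Let $\Pi_h$ be the elementwise interpolant that preserves the flux through each side. We use their standard properties [1], valid for $H^1$ arguments:

$$\operatorname{div}\Pi_h\boldsymbol v=P_h\operatorname{div}\boldsymbol v,\qquad \|\boldsymbol v-\Pi_h\boldsymbol v\|_{L^2(\tau)}\le Ch_\tau|\boldsymbol v|_{1,\tau},\qquad \|w-P_hw\|\le Ch|w|_{1,\Omega}. \tag{2.8}$$

The *discrete solution* $(\boldsymbol p_h,y_h,\boldsymbol q_h,z_h,u_h)$ satisfies (2.2)–(2.6) with $\boldsymbol V_h,W_h,K_h$ in place of $\boldsymbol V,W,K$. Its initial values are $(\Pi_h\nabla y_0,\Pi_h\nabla y_1,P_hy_0,P_hy_1)$, and its terminal values are zero. This is the system [12, (2.40)–(2.52)].

## 3. A PRIORI ERROR ESTIMATES

We compare the discrete solution with the interpolant of the exact solution. Set

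$$\xi=\Pi_h\boldsymbol p-\boldsymbol p_h,\qquad \eta=P_hy-y_h,\qquad \zeta=\Pi_h\boldsymbol q-\boldsymbol q_h,\qquad \theta=P_hz-z_h,$$

$$e=P_hu-u_h,\qquad \omega=\theta-\operatorname{div}\zeta.$$

The functions $\xi,\eta$ and their first time derivatives vanish at $t=0$. The same holds for $\zeta,\theta,\omega$ at $t=T$.

Let $R_h\boldsymbol v$ be the $L^2$-projection of $\Pi_h\boldsymbol v-\boldsymbol v$ onto $\boldsymbol V_h$, and put

$$r=R_h\boldsymbol p_{tt},\qquad s=R_h(\boldsymbol q_{tt}-\boldsymbol p),\qquad \delta=\|r\|_J+\|s\|_J.$$

Subtract the discrete equations from (2.2)–(2.5) and use $\operatorname{div}\Pi_h=P_h\operatorname{div}$. For all $\boldsymbol v\in\boldsymbol V_h$ we obtain

$$\eta_{tt}=M\operatorname{div}\xi+e,\qquad \theta_{tt}=\eta, \tag{3.1}$$

$$(\xi_{tt},\boldsymbol v)+(\eta_{tt},\operatorname{div}\boldsymbol v)=(r,\boldsymbol v), \tag{3.2}$$

$$(\zeta_{tt},\boldsymbol v)=(M^*\omega,\operatorname{div}\boldsymbol v)+(\xi+s,\boldsymbol v). \tag{3.3}$$

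In (3.2) we have substituted the first equation of (3.1).

Taking for $\tilde u-u$ any function of zero space-time mean in (2.6) shows that $\mu=u+z-\operatorname{div}\boldsymbol q$ is a constant. In the same way, $\mu_h=u_h+z_h-\operatorname{div}\boldsymbol q_h$ is a constant. The choice $\tilde u=u_h$ in (2.6) gives $\langle\mu,e\rangle=\langle\mu,u-u_h\rangle\le0$. The choice $P_hu\in K_h$ in the discrete inequality gives $\langle\mu_h,e\rangle\ge0$. Since $P_h\mu=\mu$, the constant $c=\mu-\mu_h$ satisfies

$$e+\omega=c,\qquad \langle c,e\rangle\le0. \tag{3.4}$$

**Lemma 3.1.** *Under assumption* (2.7),

$$\|e\|_J+\|\xi\|_J+\|\eta\|_J\le C\delta, \tag{3.5}$$

*where $C$ depends only on $T$.*

**Proof.** Let $X^2=\|e\|_J^2+\|\xi\|_J^2+\|\eta\|_J^2$. Take $\boldsymbol v=\xi$ in (3.3) and integrate by parts in time, using (2.1). Then use (3.2) with $\boldsymbol v=\zeta$, and (3.1):

$$\begin{aligned}
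\langle\xi+s,\xi\rangle&=\langle\xi_{tt},\zeta\rangle-\langle\omega,M\operatorname{div}\xi\rangle\\
&=\langle r,\zeta\rangle-\langle\eta_{tt},\operatorname{div}\zeta\rangle-\langle\omega,\eta_{tt}-e\rangle\\
&=\langle r,\zeta\rangle-\langle\eta_{tt},\theta\rangle+\langle\omega,e\rangle.
\end{aligned}$$

Here $\langle\eta_{tt},\theta\rangle=\langle\eta,\theta_{tt}\rangle=\|\eta\|_J^2$, and $\langle\omega,e\rangle\le-\|e\|_J^2$ by (3.4). Hence

$$X^2\le\langle r,\zeta\rangle-\langle s,\xi\rangle\le\delta\,(\|\zeta\|_J+X). \tag{3.6}$$

It remains to bound $\zeta$. By (3.4), $\operatorname{div}\zeta=\theta+e-c$. This function is orthogonal to constants because $\zeta\cdot\boldsymbol n=0$ on $\partial\Omega$, so $\|\operatorname{div}\zeta\|_J\le\|\theta+e\|_J$. As $\theta=(I^*)^2\eta$, we get

$$\|\operatorname{div}\zeta\|_J+\|\omega\|_J\le CX. \tag{3.7}$$

Now integrate (3.3) twice from $t$ to $T$, take $\boldsymbol v=\zeta(t)$, and integrate over $J$. Since $I^*(-\omega_t)=\omega$, the result is

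$$\|\zeta\|_J^2=\big\langle\big(I^*+(I^*)^2-(I^*)^3\big)\omega,\operatorname{div}\zeta\big\rangle+\big\langle(I^*)^2(\xi+s),\zeta\big\rangle\le CX^2+T^2(X+\delta)\|\zeta\|_J.$$

Thus $\|\zeta\|_J\le C(X+\delta)$. Then (3.6) gives $X^2\le C\delta(X+\delta)$, and therefore $X\le C\delta$. □

The next lemma is needed only for estimates that are uniform in time.

**Lemma 3.2.** *Under assumption* (2.7),

$$\|\eta\|_\infty+\|\xi\|_\infty+\|\operatorname{div}\xi\|_\infty+\|\theta\|_\infty+\|\zeta\|_\infty+\|\operatorname{div}\zeta\|_\infty\le C\delta. \tag{3.8}$$

**Proof.** Suppose that $\phi\in H^2(J;\boldsymbol V_h)$ satisfies $\phi(0)=\phi_t(0)=0$ and

$$(\phi_{tt},\boldsymbol v)+(M\operatorname{div}\phi,\operatorname{div}\boldsymbol v)=(g_1,\boldsymbol v)+(g_2,\operatorname{div}\boldsymbol v)\qquad\forall\,\boldsymbol v\in\boldsymbol V_h.$$

Put $E=\|\phi_t\|^2+\|\operatorname{div}\phi\|^2$. The choice $\boldsymbol v=2\phi_t$ and Young's inequality give

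$$E'+\|\operatorname{div}\phi_t\|^2\le\|g_1\|^2+E+\|g_2+I\operatorname{div}\phi\|^2\le\|g_1\|^2+2\|g_2\|^2+E+2T\int_0^tE\,d\sigma.$$

Integration, Gronwall's lemma, and $\phi=I\phi_t$ yield

$$\|\phi\|_\infty+\|\operatorname{div}\phi\|_\infty+\|M\operatorname{div}\phi\|_J\le C(\|g_1\|_J+\|g_2\|_J). \tag{3.9}$$

By (3.1) and (3.2), this applies to $\phi=\xi$ with $(g_1,g_2)=(r,-e)$, and Lemma 3.1 bounds the right-hand side by $C\delta$. Then (3.1) gives $\|\eta_{tt}\|_J+\|\theta_{tt}\|_J\le C\delta$, whence $\|\eta\|_\infty+\|\theta\|_\infty+\|M^*\theta\|_J\le C\delta$.

Finally, the substitution $t\mapsto T-t$ turns $M^*$ into $M$. By (3.3), estimate (3.9) therefore applies to $\zeta$, in reversed time, with $(g_1,g_2)=(\xi+s,M^*\theta)$. This proves (3.8). □

**Theorem 3.1.** *Assume* (2.7) *and $y,z,\operatorname{div}\boldsymbol p,\operatorname{div}\boldsymbol q\in L^\infty(H^1)$. Then $\|u-u_h\|_J\le Ch$, and*

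$$\|y-y_h\|_\infty+\|\boldsymbol p-\boldsymbol p_h\|_\infty+\|\operatorname{div}(\boldsymbol p-\boldsymbol p_h)\|_\infty\le Ch, \tag{3.10}$$

$$\|z-z_h\|_\infty+\|\boldsymbol q-\boldsymbol q_h\|_\infty+\|\operatorname{div}(\boldsymbol q-\boldsymbol q_h)\|_\infty\le Ch. \tag{3.11}$$

**Proof.** Since $\|R_h\boldsymbol v\|\le\|\boldsymbol v-\Pi_h\boldsymbol v\|$, (2.7) and (2.8) give $\delta\le Ch$. Also $u=\mu-z+\operatorname{div}\boldsymbol q\in L^\infty(H^1)$. By (2.8), the interpolation errors are $O(h)$ in each of the stated norms. Add them to (3.5) and (3.8). □

## 4. SUPERCONVERGENCE

On rectangles, $\delta$ is of second order for smoother solutions.

**Lemma 4.1.** *If $\boldsymbol v\in\boldsymbol V\cap(H^2(\Omega))^2$, then $\|R_h\boldsymbol v\|\le Ch^2|\boldsymbol v|_{2,\Omega}$.*

**Proof.** Fix $\tau$ and place the origin at its center. Every affine vector field $\boldsymbol\ell$ is the sum of a local Raviart–Thomas field and a field $(\alpha x_2,\beta x_1)$. The latter has zero flux through each side, so it equals $\boldsymbol\ell-\Pi_h\boldsymbol\ell$. By symmetry, it is orthogonal on $\tau$ to every $\boldsymbol v_h\in\boldsymbol V_h$.

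Choose $\nabla\boldsymbol\ell$ to be the mean of $\nabla\boldsymbol v$ on $\tau$. By (2.8) and the Poincaré inequality,

$$\Big|\int_\tau(\boldsymbol v-\Pi_h\boldsymbol v)\cdot\boldsymbol v_h\Big|=\Big|\int_\tau(1-\Pi_h)(\boldsymbol v-\boldsymbol\ell)\cdot\boldsymbol v_h\Big|\le Ch_\tau^2|\boldsymbol v|_{2,\tau}\|\boldsymbol v_h\|_{L^2(\tau)}.$$

Sum over $\tau$ and take $\boldsymbol v_h=R_h\boldsymbol v$. □

We next spell out the least-squares recovery operator of [8] used in [12]. Each node $a$ has a patch $S_a$ consisting of the elements that meet at $a$, with neighboring elements added if $a\in\partial\Omega$. The patches contain a bounded number of elements and are connected through common sides. The element centers in a patch are not collinear, which is the condition for the following fit to be unique.

Given $w\in L^2(\Omega)$, let $\ell_a$ be the affine function that minimizes

$$\sum_{\tau\subset S_a}\Big(\int_\tau(\ell_a-w)\,dx\Big)^2.$$

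Then $G_hw$ is the continuous piecewise linear function with nodal values $\ell_a(a)$. One may cut each rectangle along a diagonal or interpolate bilinearly, and the proof below covers both choices.

**Lemma 4.2.** *We have $G_hP_h=G_h$ and $\|G_hw\|\le C\|w\|$. For $w\in H^2(\Omega)$, we have $\|w-G_hw\|\le Ch^2|w|_{2,\Omega}$.*

**Proof.** The first assertion holds because $G_hw$ depends only on the element integrals of $w$.

By shape regularity, all sides of elements in $S_a$ are comparable to $d=\operatorname{diam}S_a$. The patch is connected and is neither a single row nor a single column. Hence one of its elements has both a horizontal and a vertical neighbor in it. These three centers form a right triangle with legs comparable to $d$. The mean of an affine function on a rectangle is its value at the center, so

$$|\ell_a(a)|^2\le Cd^{-4}\sum_{\tau\subset S_a}\Big(\int_\tau\ell_a\Big)^2\le Cd^{-4}\sum_{\tau\subset S_a}\Big(\int_\tau w\Big)^2\le Cd^{-2}\|w\|^2_{L^2(S_a)}.$$

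The middle inequality holds because a least-squares fit is an orthogonal projection. It follows that $\|G_hw\|_{L^2(\tau)}\le C\|w\|_{L^2(S_\tau)}$, where $S_\tau$ is the union of the patches of the vertices of $\tau$. Since $G_h$ reproduces affine functions,

$$\|w-G_hw\|_{L^2(\tau)}\le C\inf_{\ell\text{ affine}}\|w-\ell\|_{L^2(S_\tau)}\le Ch^2|w|_{2,S_\tau}.$$

The last step is the Bramble–Hilbert lemma. Its constant is uniform: apply it on each of the boundedly many rectangles formed by two adjacent elements of $S_\tau$, and compare the affine approximants on shared elements. The sets $S_\tau$ have bounded overlap, so summation proves both inequalities. □

**Theorem 4.1.** *Assume* (2.7) *and $u,\ \boldsymbol p_{tt},\ \boldsymbol q_{tt}-\boldsymbol p\in L^2(H^2)$. Then*

$$\|u-G_hu_h\|_J\le Ch^2\big(\|u\|_{L^2(H^2)}+\|\boldsymbol p_{tt}\|_{L^2(H^2)}+\|\boldsymbol q_{tt}-\boldsymbol p\|_{L^2(H^2)}\big). \tag{4.1}$$

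**Proof.** Since $G_hP_h=G_h$, we have $u-G_hu_h=(u-G_hu)+G_he$. Lemmas 4.2 and 3.1 give

$$\|u-G_hu_h\|_J\le Ch^2\|u\|_{L^2(H^2)}+C\delta,$$

and Lemma 4.1 gives $\delta\le Ch^2\big(\|\boldsymbol p_{tt}\|_{L^2(H^2)}+\|\boldsymbol q_{tt}-\boldsymbol p\|_{L^2(H^2)}\big)$. □

The same bound on $\delta$ shows that the left-hand sides of (3.5) and (3.8) are $O(h^2)$. These are the remaining superconvergence estimates of [12, Lemmas 4.4 and 4.6].

## 5. CONCLUSIONS

Both theorems of [12] follow from one bound in terms of the interpolation defect $\delta$. Under (2.7) this defect is $O(h)$, and with the $H^2$ regularity of Theorem 4.1 it is $O(h^2)$. The control estimate rests only on the duality inequality (3.6), the algebraic bound (3.7), and two integrations in time. Because Gronwall's lemma is not used there, the constant in (4.1) grows at most polynomially in $T$.
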